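# Dimension-Free Asymptotics of Bayesian Median Loss Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior *medloss* estimator minimizes the posterior median of a loss, taken here to be a strictly increasing function of Euclidean distance. In regular models of fixed dimension it is known to agree with the maximum likelihood estimator up to $o_P(n^{-1/2})$. We prove that it lies within $C/n$ of the posterior mean, computed on a fixed ball, with $C$ independent of the dimension $p$. We assume that the posterior concentrates on this ball and that, on a larger one, the negative log posterior has Hessian comparable to $nI$ and third derivative of operator norm $O(n)$. Other quantiles of the loss require an explicit correction, which can have order $\sqrt p/n$. Under further conditions on the score, the observed information and the prior, the estimator is efficient when $p^2/n\to0$. Normal regression shows that neither the rate $1/n$ nor this threshold can be improved in general.

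*Key words:* Asymptotics, high dimension, loss function, median, posterior, Stein's method

*2000 MSC:* 62F12, 62F15, 60E15

## 1. Introduction

A Bayes estimator minimizes the posterior mean of a loss. Since the distribution of a loss is often skewed, Yu and Clarke [19] studied the estimator that minimizes its posterior median instead. For a posterior $\Pi_n$ on $\mathbb R^p$, their posterior *medloss* estimator is

$$\delta_n=\arg\min_{b\in\mathbb R^p}\ \operatorname*{med}_{\Theta\sim\Pi_n}\ l(\|\Theta-b\|). \tag{1}$$

We take $l$ strictly increasing, as in Corollary 1 of [19], and use lower quantiles. Then $\delta_n$ is the centre of a smallest ball with posterior mass at least $1/2$. More generally, for a probability measure $\nu$ and $0<q<1$, put

$$r_\nu(b)=\inf\{t\ge0:\nu(\|x-b\|\le t)\ge q\}.$$

This function is Lipschitz and tends to infinity with $\|b\|$. We call its minimizers the *$q$-centres* of $\nu$. Let $\delta_{n,q}$ be any $q$-centre of $\Pi_n$, so that $\delta_n=\delta_{n,1/2}$.

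The main theorem of [19] gives consistency, asymptotic normality and efficiency for fixed $p$. Its proof uses the Bernstein–von Mises theorem to show that $\delta_n$ is within $o_P(n^{-1/2})$ of the maximum likelihood estimator (MLE). In general parameter spaces, centres of balls with large posterior mass inherit the posterior contraction rate (Ghosal, Ghosh and van der Vaart [5]). That argument locates the centre only up to the radius of the ball, here of order $\sqrt{p/n}$.

Gaussian approximation has limited reach when $p$ grows. Katsevich [7, 8] showed that its total variation error is typically of order $p/\sqrt n$, and derived a skewness correction. Yano [18] gives second-order expansions in fixed dimension for rules that minimize an expected loss. The closest dimension-free result we know is that of Minsker and Strawn [11]. It concerns a different centre, the geometric median, and bounds its distance from the mean by a multiple of the largest standard deviation for several classes of distributions.

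Our main contribution is an expansion of $\delta_{n,q}$ whose error does not depend on $p$. Let $z_q$ be the standard normal $q$-quantile. For a law $\mu$ with mean $m(\mu)$, and $X\sim\mu$, define the vector

$$\Lambda(\mu)=\frac{\operatorname{Cov}(X,\|X-m(\mu)\|^2)}{\operatorname{sd}(\|X-m(\mu)\|^2)}.$$

Under the local smoothness, conditioning and concentration assumptions stated in the abstract, Theorem 2 gives

$$\|\delta_{n,q}-\bar\theta_n-z_q\Lambda_n\|\le C/n. \tag{2}$$

Here $\bar\theta_n$ and $\Lambda_n$ are the values of $m$ and $\Lambda$ for the posterior restricted to a fixed ball. Since $z_{1/2}=0$, the correction vanishes at the median. The posterior need not be close to a Gaussian law.

A simple example shows what is gained. Consider normal regression with $d$ orthogonal regressors, unknown log standard deviation and a flat prior, where $d\to\infty$ and $d=o(n)$. The distance to the posterior mean has order $d/n$ for the MLE and at least $\sqrt d/n$ for $\delta_{n,q}$ with $q\neq1/2$. For $\delta_n$ it is $O_P(1/n)$. As a result $\delta_n$ is efficient throughout this range, whereas the MLE is efficient only when $d^2/n\to0$.

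Section 2 contains the main theorems and their proofs. Section 3 treats normal and logistic regression and establishes sharpness. Section 4 compares the estimators.

## 2. Main results

We first prove a bound for a single distribution, in four steps. We begin by showing that the smallest ball is nearly a stationary point of the ball probability. Integration by parts then turns stationarity into a linear equation for its centre. Next, Stein's method shows that the nonlinear part of the score is, on average over spheres, nearly linear in the squared radius. Finally we solve the equation. The statistical results follow by localization.

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a matrix or trilinear form, and set $\|Y\|_k=(E\|Y\|^k)^{1/k}$. For $\kappa\ge1$ and $\epsilon\ge0$, let $\mathcal M_p(\kappa,\epsilon)$ be the class of probability measures $e^{-V(x)}dx$ on $\mathbb R^p$ with $V\in C^3$ and

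$$I\preceq\nabla^2V\preceq\kappa I,\qquad \|\nabla^3V\|\le\epsilon .$$

A function is *tame* if it is locally Lipschitz and both it and its gradient grow at most polynomially.

The first two lemmas are known. Part (a) of Lemma 1 follows from Caffarelli's contraction theorem [2] and the Gaussian case [13]. Part (b) follows from Prékopa's theorem [14] that marginals of log-concave functions are log-concave. Lemma 2 is in [4, Chapter 2].

**Lemma 1.** *Let $X\sim\mu\in\mathcal M_p(\kappa,\epsilon)$.*

*(a) For tame $F$ and $1\le k<\infty$, we have $\operatorname{Var}F\le\|\nabla F\|_2^2$ and $\|F-EF\|_k\le C_k\|\nabla F\|_k$, where $C_k$ depends only on $k$.*

*(b) For each $a$, the function $t\mapsto P(\|X-a\|\le t)$ is log-concave.*

**Lemma 2.** *Let $h:\mathbb R\to[-1,1]$ be measurable, with standard normal mean $\bar h$. There is a Lipschitz function $\varphi$ with $|\varphi|\le3$, $|\varphi'|\le4$ and $\varphi'(t)-t\varphi(t)=h(t)-\bar h$ almost everywhere.*

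The next lemma is a form of the Helffer–Sjöstrand representation [6], with derivative bounds of the kind found in Mackey and Gorham [10]. We combine it with Stein's method as in the second-order Poincaré inequalities of [3, 12]. See Rosa [15] for another use of Stein's method on posteriors.

**Lemma 3.** *Let $\mu\in\mathcal M_p(\kappa,\epsilon)$, and let $F\in C^2$ have bounded Hessian. There is a tame $C^1$ vector field $W_F$ such that $\operatorname{Cov}(F,G)=E\langle W_F,\nabla G\rangle$ for all tame $G$ and, for $1\le k\le\infty$,*

$$\|W_F\|_k\le\|\nabla F\|_k,\qquad \|\nabla W_F\|_k\le\|\nabla^2F\|_k+\epsilon\|\nabla F\|_k .$$

*Proof.* Let $P_t$ be the semigroup of $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$, and put $W_F=\int_0^\infty\nabla P_tF\,dt$. The covariance identity follows by integrating $\frac d{dt}E[G\,P_tF]=-E\langle\nabla G,\nabla P_tF\rangle$; see [1].

The Jacobian $J_t$ of $X_t$ in its starting point solves $\dot J_t=-\nabla^2V(X_t)J_t$, so $\|J_t\|\le e^{-t}$. Its derivative $J_t'$ in a unit direction $w$ starts at zero and solves

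$$\dot J'_t=-\nabla^2V(X_t)J'_t-\nabla^3V(X_t)[J_tw]J_t .$$

Thus $\|J_t'\|\le\epsilon\int_0^te^{-(t-s)}e^{-2s}ds\le\epsilon e^{-t}$. The chain rule gives

$$\|\nabla P_tF\|\le e^{-t}P_t\|\nabla F\|,\qquad \|\nabla^2P_tF\|\le e^{-2t}P_t\|\nabla^2F\|+\epsilon e^{-t}P_t\|\nabla F\|.$$

Since $P_t\|\nabla F\|$ grows at most linearly, uniformly in $t$, the field $W_F$ is tame and $C^1$. The bounds follow by integrating in $t$, because $P_t$ is a contraction on $L^k(\mu)$. □

We can now state the finite-sample result. Here $d_{TV}(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$.

**Theorem 1.** *Let $0<q<1$ and $\mu\in\mathcal M_p(\kappa,\epsilon)$. Let $\nu$ be any probability measure with $d_{TV}(\nu,\mu)\le\omega\le\min(q,1-q)/4$. Then every $q$-centre $a$ of $\nu$ satisfies*

$$\|a-m(\mu)-z_q\Lambda(\mu)\|\le C\{\min(\epsilon,1)+\sqrt{p\omega}\}. \tag{3}$$

*Moreover, $\|\Lambda(\mu)\|\le C\min(\epsilon\sqrt p,1)$. The constant $C$ depends only on $\kappa$ and $q$.*

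**Remark 1:** No smallness of $\epsilon$ or of $\epsilon p$ is required. For a standardized posterior, $\epsilon$ is typically of order $n^{-1/2}$, and $\epsilon p$ is then the order of the error of Gaussian approximation.

**Remark 2:** The measure $\nu$ need not have a density, any moments, or a unique centre.

*Proof.* Translate so that $m(\mu)=0$. Expectations are under $X\sim\mu$, and $u$ denotes a unit vector. Positive constants $c,C$ depend only on $\kappa$, $q$ and the moment order $k$; only finitely many orders are used. Put

$$\eta=\min(\epsilon\sqrt p,1),\qquad\gamma=\epsilon+p^{-1/2},\qquad\text{so that}\quad\eta\gamma\le2\epsilon .$$

**1. The smallest ball.** Integration by parts gives $E\nabla V=0$, $E(\partial_uV)^2=E\partial_u^2V\le\kappa$ and $E[\langle u,X\rangle\partial_uV]=1$. Together with Lemma 1(a), these imply

$$p/\kappa\le E\|X\|^2\le p,\qquad \|X\|_k+\|\nabla V\|_k\le C\sqrt p .$$

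Let $r=r_\nu(a)$, $B=\{x:\|x-a\|\le r\}$ and $\Psi(b)=P(\|X-b\|\le r)$. Every ball of radius less than $r$ has $\nu$-mass less than $q$. Hence

$$q-\omega\le\Psi(a)\le\sup_b\Psi(b)\le q+\omega. \tag{4}$$

Differentiating $\Psi(b)=\int_{\|y\|\le r}e^{-V(b+y)}dy$ gives $\nabla\Psi(a)=-E[1_B\nabla V]$ and $|\partial_u^2\Psi|\le E|(\partial_uV)^2-\partial_u^2V|\le2\kappa$. Therefore $\sup\Psi\ge\Psi(a)+\|\nabla\Psi(a)\|^2/(4\kappa)$, and

$$\|E[1_B\nabla V]\|\le\sqrt{8\kappa\omega}. \tag{5}$$

Markov's inequality and $\Psi(0)\le q+\omega$ give $r\le C\sqrt p$. Since $\mu(B)\ge3q/4$, the ball $B$ meets $\{\|x\|\le\sqrt{2p/q}\}$, so $\|a\|\le C\sqrt p$. The density of $\mu$ is at most $(\kappa/2\pi)^{p/2}$, and $B$ has volume at most $(2\pi er^2/p)^{p/2}$. Thus $r\ge c\sqrt p$.

Define

$$R=\|X-a\|,\quad S=R^2,\quad DF=\langle X-a,\nabla F\rangle,\quad \xi=DV-p .$$

For tame $F$, integration by parts gives $E[\xi F]=E[DF]$. In particular $E\xi=0$. Also,

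$$\nabla\xi=\nabla V+\nabla^2V\,(X-a),\qquad \nabla^2\xi=2\nabla^2V+\nabla^3V[X-a].$$

By Lemma 1(a),

$$\|R\|_k+\|\xi\|_k+\|\nabla\xi\|_k\le C\sqrt p,\qquad\|\nabla^2\xi\|_k\le C\gamma\sqrt p. \tag{6}$$

Let $\sigma=\operatorname{sd}(S)$. Since $\operatorname{Cov}(\xi,S)=2ES\ge2p/\kappa$, we have $\sigma\ge c\sqrt p$. The same argument with $a=0$ shows that $\sigma_0=\operatorname{sd}(\|X\|^2)\ge c\sqrt p$.

**2. A linear equation for the centre.** Put

$$H=E\nabla^2V,\qquad v=H^{-1}\nabla V(X)-X,\qquad K=1_B\,e^{(S-r^2)H/2},\qquad M=EK .$$

Suppose $Hu=\lambda u$. Apply $E[f\,\partial_uV]=E[\partial_uf]$ to the Lipschitz function $f=1_B(e^{\lambda(S-r^2)/2}-1)$. This gives

$$E\big[1_Be^{\lambda(S-r^2)/2}\{\partial_uV-\lambda\langle u,X-a\rangle\}\big]=E[1_B\partial_uV].$$

The expression in braces is $\lambda\langle u,v+a\rangle$. Letting $u$ run through an eigenbasis of $H$, we obtain

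$$Ma=-E[Kv]+H^{-1}E[1_B\nabla V]. \tag{7}$$

To invert $M$, let $F_R$ be the distribution function of $R$. By (4), $F_R(r)$ is bounded away from $0$ and $1$. Since $\operatorname{Var}R\le1$, Chebyshev's inequality gives $\log F_R(r+C)-\log F_R(r)\ge c$ for a suitable $C$. Lemma 1(b) then yields $F_R(r-t)\le e^{-ct}F_R(r)$ for $t>0$. Taking $t=1/r$ shows that $P(r^2-2\le S\le r^2)\ge c/\sqrt p$. As $H\preceq\kappa I$, it follows that

$$\|M^{-1}\|\le C\sqrt p. \tag{8}$$

For a tame $C^1$ function $F$, scalar or vector valued, let $g_F$ be the density of the measure $E[F;S\in ds]$. The divergence theorem for the field $(x-a)Fe^{-V}$ gives

$$2s\,g_F(s)=E[1_{\{S\le s\}}(DF-\xi F)]. \tag{9}$$

We use this through the following implication for vector-valued $Y$:

$$\sup_{s>0}s\|g_Y(s)\|\le\alpha\sqrt p\ \text{ and }\ E\|Y\|\le\alpha p\quad\Longrightarrow\quad\|E[KY]\|\le C\alpha/\sqrt p. \tag{10}$$

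Indeed, $\|K\|\le1_Be^{(S-r^2)/2}$ and $r^2\ge cp$. The range $r^2/2\le S\le r^2$ contributes at most $4\alpha\sqrt p/r^2$, and the remaining range at most $\alpha pe^{-r^2/4}$. By (6) and (9), $g_1(s)\le C\sqrt p/s$, so the same splitting gives

$$\|E[K(S-r^2)]\|\le C/\sqrt p. \tag{11}$$

Write $v_u=\langle u,v\rangle$. Then $Ev_u=0$ and $\nabla v_u=(\nabla^2V-H)H^{-1}u$. Since $\|\nabla^2V(x)-H\|\le\min\{\kappa,\epsilon(\|x\|+\sqrt p)\}$,

$$\|v_u\|_k+\|\nabla v_u\|_k\le C\eta,\qquad\|\nabla^2v_u\|\le\epsilon. \tag{12}$$

Consequently $E\|v\|\le C\eta\sqrt p$, and (9) shows that the hypothesis of (10) holds for $Y=v$ with $\alpha=C\eta$. From (5), (7) and (8) we get the preliminary bound

$$\|a\|\le C(\eta+\sqrt{p\omega}). \tag{13}$$

**3. The score on spheres.** Put $T=(S-ES)/\sigma$, $\zeta=E[vT]$ and $Y=v-\zeta T$. By (12), $\|\zeta\|\le C\eta$. We show that the hypothesis of (10) holds for this $Y$ with $\alpha=C\epsilon$. The moment condition holds because $E\|Y\|\le C\eta\sqrt p\le C\epsilon p$.

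Let $W=W_T$ be the field of Lemma 3, and write $\Gamma F=\langle W,\nabla F\rangle$. Thus $E\Gamma F=E[TF]$. Since $\|\nabla T\|_k\le C$ and $\|\nabla^2T\|\le C/\sqrt p$, we have $\|W\|_k\le C$ and $\|\nabla W\|_k\le C\gamma$. Lemma 1(a) and Hölder's inequality give, for $F\in C^2$ with tame gradient,

$$\|\Gamma F-E[TF]\|_k\le C\{\gamma\|\nabla F\|_{2k}+\|\nabla^2F\|_{2k}\}. \tag{14}$$

Let $G=\langle u,Y\rangle$. By construction $EG=E[TG]=0$, and by (12),

$$\|G\|_k+\|\nabla G\|_k\le C\eta,\qquad\|\nabla^2G\|\le C\epsilon .$$

Applying (14) to $T$, $\xi$ and $G$ gives

$$\|\Gamma T-1\|_k\le C\gamma,\qquad\|\Gamma\xi-E[T\xi]\|_k\le C\gamma\sqrt p,\qquad\|\Gamma G\|_k\le C\epsilon. \tag{15}$$

Also $\nabla(DG)=\nabla G+\nabla^2G\,(X-a)$, so $\|\Gamma(DG)\|_k\le C\epsilon\sqrt p$.

Take $h$ and $\varphi$ as in Lemma 2, and let $F$ be tame. Note that $T$ has a density. Lemma 3, applied to the covariance of $T$ and $F\varphi(T)$, yields

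$$E[F\{h(T)-\bar h\}]=E[F\varphi'(T)(1-\Gamma T)]-E[\varphi(T)\Gamma F]. \tag{16}$$

We use (16) three times. With $F=1$, it gives

$$\sup_t|P(T\le t)-\Phi(t)|\le C\gamma, \tag{17}$$

where $\Phi$ is the standard normal distribution function. With $F=G$, it gives

$$|E[Gh(T)]|\le C(\eta\gamma+\epsilon)\le C\epsilon\quad\text{whenever }|h|\le1. \tag{18}$$

Finally, take $F=DG-\xi G$ and $h(T)=1_{\{S\le s\}}$. Since $EF=0$, the left side of (16) equals $2s\,g_G(s)$ by (9). As $\|F\|_2\le C\eta\sqrt p$, the first term on the right is at most $C\eta\gamma\sqrt p\le C\epsilon\sqrt p$ in absolute value. For the second term, write

$$\Gamma F=\Gamma(DG)-\xi\,\Gamma G-G\{\Gamma\xi-E[T\xi]\}-E[T\xi]\,G .$$

The first three summands have $L^1$ norm at most $C\epsilon\sqrt p$, by (6), (15) and the bound on $\Gamma(DG)$. The last contributes $E[T\xi]\,E[G\varphi(T)]$. This is also at most $C\epsilon\sqrt p$ in absolute value, by (6) and by (18) applied to $\varphi/3$.

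Thus $s|g_G(s)|\le C\epsilon\sqrt p$ for all $s$ and $u$, and (10) gives

$$\|E[KY]\|\le C\epsilon/\sqrt p. \tag{19}$$

**4. Solving for the centre.** Let $t_q=(r^2-ES)/\sigma$. By (4), $|P(T\le t_q)-q|\le\omega$. Chebyshev's inequality gives $|t_q|\le C$, and then (17) gives $|t_q-z_q|\le C(\gamma+\omega)$.

Substitute $v=Y+t_q\zeta+\zeta(S-r^2)/\sigma$ in (7). By (5), (8), (11) and (19),

$$\|a+t_q\zeta\|\le C\sqrt p\,\{\epsilon/\sqrt p+\eta/p+\sqrt\omega\}.$$

Since $\eta/\sqrt p\le\epsilon$ and $\gamma\|\zeta\|\le C\epsilon$, we conclude that

$$\|a+z_q\zeta\|\le C(\epsilon+\sqrt{p\omega}). \tag{20}$$

It remains to identify $\zeta$. We have $\operatorname{Cov}(\nabla V,\|X\|^2)=2EX=0$, so $\operatorname{Cov}(v,\|X\|^2)=-\sigma_0\Lambda(\mu)$. By (12), this proves $\|\Lambda(\mu)\|\le C\eta$. Expanding $S$ gives

$$\sigma\{\zeta+\Lambda(\mu)\}=(\sigma-\sigma_0)\Lambda(\mu)-2\operatorname{Cov}(v,\langle a,X\rangle).$$

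As $|\sigma-\sigma_0|\le2\|a\|$, (12) and (13) imply

$$\|\zeta+\Lambda(\mu)\|\le C\eta\|a\|/\sqrt p\le C(\epsilon+\sqrt\omega).$$

Together with (20), this proves (3) for $\epsilon\le1$. For $\epsilon>1$, (3) follows from (13) and $\|\Lambda(\mu)\|\le C$. □

The case $\epsilon=0$ recovers the efficiency theorem of [19] for our losses, with a rate and without its loss conditions (iii)–(v).

**Corollary 1.** *Let $\hat\theta_n$ be a statistic and let $\mathcal I$ have eigenvalues in $[\kappa^{-1},\kappa]$. Put $\omega_n=d_{TV}\{\Pi_n,N(\hat\theta_n,(n\mathcal I)^{-1})\}$. If $\omega_n\le\min(q,1-q)/4$, then $\sqrt n\|\delta_{n,q}-\hat\theta_n\|\le C(\kappa,q)\sqrt{p\omega_n}$.*

*Proof.* Rescale by $\sqrt{n/\kappa}$ and apply Theorem 1. A Gaussian law has $\Lambda=0$. □

For fixed $p$, this gives efficiency whenever the Bernstein–von Mises theorem holds with an efficient centring, for example under the conditions of [16, Theorem 10.1]. When $\omega_n$ has order $p/\sqrt n$, however, the bound tends to zero only if $p^4/n\to0$. To go further we compare $\Pi_n$ with a non-Gaussian law.

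Let $L_n$ be the log likelihood, $\pi$ the prior density and $U_n=-L_n-\log\pi$. Let $B_t$ be the closed ball of radius $t$ about $\theta_0$. For $\kappa\ge1$, $\varrho>0$ and $\tau\ge n$, consider the following conditions on the observed data.

- (A1) $U_n$ is $C^3$ on $B_{4\varrho}$, and $\kappa^{-1}nI\preceq\nabla^2U_n\preceq\kappa nI$ there.
- (A2) $\|\nabla^3U_n\|\le\tau$ on $B_{4\varrho}$.
- (A3) $\Pi_n(B_\varrho^c)\le1/(np)$.

Let $\bar\theta_n$ and $\Lambda_n$ be the values of $m$ and $\Lambda$ for $\Pi_n(\cdot\mid B_\varrho)$.

**Theorem 2.** *There are $C$ and $n_0$, depending only on $\kappa$, $\varrho$ and $q$, such that (A1)–(A3) and $n\ge n_0$ imply*

$$\|\delta_{n,q}-\bar\theta_n-z_q\Lambda_n\|\le C\min(\tau n^{-2},\,n^{-1/2}).$$

*In particular, if $\tau=O(n)$, then $\|\delta_n-\bar\theta_n\|=O(1/n)$ uniformly in $p$.*

*Proof.* Constants now depend on $\kappa,\varrho,q$. We first extend $U_n$ to a strongly convex function. Let $U^{(1)}$ be its first-order Taylor polynomial at $\theta_0$. Choose a smooth radial cutoff $\chi$ that equals one on $B_{3\varrho}$ and is supported in the interior of $B_{4\varrho}$. Let $\phi(\theta)=\phi_0(\|\theta-\theta_0\|)$, where $\phi_0$ is smooth, vanishes on $[0,2\varrho]$, has $0\le\phi_0''\le1$, and has $\phi_0''=1$ on $[3\varrho,\infty)$.

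Then $0\preceq\nabla^2\phi\preceq I$ everywhere, and $\nabla^2\phi\succeq cI$ outside $B_{3\varrho}$. Because the functions are radial, $\nabla^3\phi$ and the first three derivatives of $\chi$ have operator norms bounded independently of $p$. Put

$$\tilde U=U^{(1)}+\chi\,(U_n-U^{(1)})+C_1n\phi .$$

By (A1), $U_n-U^{(1)}$ and its first two derivatives are $O(n)$ on $B_{4\varrho}$. For a large enough constant $C_1$ we therefore have, on all of $\mathbb R^p$,

$$c_1nI\preceq\nabla^2\tilde U\preceq CnI,\qquad\|\nabla^3\tilde U\|\le C\tau .$$

Also $\tilde U=U_n$ on $B_{2\varrho}$.

Let $\tilde\mu$ have density proportional to $e^{-\tilde U}$, and put $\omega_0=1/(np)$. By (A3), $\tilde\mu(B_{2\varrho}\setminus B_\varrho)\le2\omega_0\tilde\mu(B_\varrho)$. Apply Lemma 1(a), rescaled, to $f=\min\{1,(\|\theta-\theta_0\|/\varrho-1)_+\}$:

$$\tilde\mu(B_\varrho)\,\tilde\mu(B_{2\varrho}^c)\le\operatorname{Var}_{\tilde\mu}f\le\frac{\tilde\mu(B_{2\varrho}\setminus B_\varrho)}{c_1n\varrho^2}.$$

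Hence $\tilde\mu(B_\varrho^c)\le C\omega_0$. The measures $\tilde\mu$ and $\Pi_n$ have the same conditional law on $B_\varrho$, so $d_{TV}(\Pi_n,\tilde\mu)\le C\omega_0$.

After rescaling by $\sqrt{c_1n}$, the law $\tilde\mu$ belongs to $\mathcal M_p(C,C\tau n^{-3/2})$. Moreover $\sqrt{p\omega_0}=n^{-1/2}\le\min(\tau n^{-3/2},1)$. Theorem 1 gives the stated bound with $m(\tilde\mu)$ and $\Lambda(\tilde\mu)$ in place of $\bar\theta_n$ and $\Lambda_n$.

To replace these, work in the rescaled coordinates, centred so that $EX=0$. The variables $\langle u,X\rangle$ and $T_0=(\|X\|^2-E\|X\|^2)/\sigma_0$ have bounded moments of every order. By Cauchy–Schwarz, conditioning on $B_\varrho$ changes their first and second joint moments by $O(\sqrt{\omega_0})$. In particular, the conditional mean $m'$ has norm $O(\sqrt{\omega_0})$.

Up to an additive constant, $\|X-m'\|^2/\sigma_0=T_0-2\langle m',X\rangle/\sigma_0$. This variable has conditional variance $1+O(\sqrt{\omega_0})$, and conditional covariance $\langle u,\Lambda\rangle+O(\sqrt{\omega_0})$ with $\langle u,X\rangle$. So conditioning changes both $m$ and $\Lambda$ by $O(\sqrt{\omega_0})$, which is absorbed in the bound. □

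The sampling behaviour of $\delta_n$ now follows without reference to the MLE.

**Corollary 2.** *Let $p=p_n\le n$. Suppose that (A1)–(A3) hold with probability tending to one, with $\kappa,\varrho$ fixed and $\tau=O(n)$. Suppose that $\nabla L_n(\theta_0)$ has mean zero and covariance $n\mathcal I_n$, where $\mathcal I_n$ has eigenvalues in $[\kappa^{-1},\kappa]$, and that*

$$\|n^{-1}\nabla^2U_n(\theta_0)-\mathcal I_n\|=O_P(\sqrt{p/n}),\qquad\|\nabla\log\pi(\theta_0)\|=O(p).$$

*Then*

$$\|\delta_n-\theta_0-(n\mathcal I_n)^{-1}\nabla L_n(\theta_0)\|=O_P(p/n).$$

*If $p^2/n\to0$, and $u_n$ are unit vectors for which the standardized version of $\langle u_n,\mathcal I_n^{-1}\nabla L_n(\theta_0)\rangle$ is asymptotically standard normal, then*

$$\frac{\sqrt n\,\langle u_n,\delta_n-\theta_0\rangle}{\langle u_n,\mathcal I_n^{-1}u_n\rangle^{1/2}}\xrightarrow{\mathcal L}N(0,1).$$

*Proof.* Put $g=\nabla U_n(\theta_0)$, so that $\|g\|=O_P(\sqrt{np})$. Let $\Delta=\Theta-\theta_0$ with $\Theta\sim\tilde\mu$. Integration by parts and strong convexity give

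$$p=E\langle\Delta,\nabla\tilde U\rangle\ge c_1nE\|\Delta\|^2-\|g\|E\|\Delta\|.$$

Hence $E\|\Delta\|^2=O_P(p/n)$. Taylor's theorem now gives

$$0=E\nabla\tilde U=g+\nabla^2U_n(\theta_0)E\Delta+O(\tau E\|\Delta\|^2)=-\nabla L_n(\theta_0)+n\mathcal I_nE\Delta+O_P(p).$$

The proof of Theorem 2 shows that $\|\delta_n-\theta_0-E\Delta\|=O_P(1/n)$. This proves the expansion, and Slutsky's theorem gives the limit. □

The bound also holds when the loss involves only a parameter of interest, however many nuisance parameters there are.

**Corollary 3.** *Under the assumptions of Theorem 2, let $A$ be a matrix with $p$ columns and orthonormal rows. Every $1/2$-centre of the posterior law of $A\Theta$ is within $C\min(\tau n^{-2},n^{-1/2})$ of $A\bar\theta_n$, where $C$ depends only on $\kappa$ and $\varrho$.*

*Proof.* Taking marginals does not increase total variation distance. By the proof of Theorem 2, it is enough to show that marginals of a member of $\mathcal M_p(\kappa,\epsilon)$ satisfy the same conditions with $C\epsilon$ in place of $\epsilon$.

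After a rotation, the marginal has potential $V_1(y)=-\log\int e^{-V(y,z)}dz$. Let $u$ be a unit vector in the $y$-space and $F=\partial_uV(y,\cdot)$. With expectations conditional on $y$,

$$\partial_u^2V_1=E\partial_u^2V-\operatorname{Var}F,\qquad\partial_u^3V_1=E\partial_u^3V-3\operatorname{Cov}(\partial_u^2V,F)+E(F-EF)^3 .$$

Thus $\nabla^2V_1\preceq\kappa I$. Prékopa's theorem applied to $V-\|y\|^2/2$ gives $\nabla^2V_1\succeq I$.

Lemmas 1 and 3 apply to the conditional law, and $\|\nabla F\|\le\kappa$, $\|\nabla^2F\|\le\epsilon$. The first two terms of $\partial_u^3V_1$ are $O(\epsilon)$ by Lemma 1(a). The last equals $2\operatorname{Cov}(F,\langle W_F,\nabla F\rangle)$. It is also $O(\epsilon)$, because Lemma 3 shows that $\langle W_F,\nabla F\rangle$ is $C\epsilon$-Lipschitz. Polarization gives $\|\nabla^3V_1\|\le C\epsilon$. □

## 3. Asymptotics for two regression models

In this section $\theta_n^*$ is the mean of the unrestricted posterior.

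The first model shows that our bounds are sharp. Let $y=\mathbf X\beta+e^\lambda\varepsilon$, where $\varepsilon\sim N(0,I_n)$ and $\mathbf X^T\mathbf X=nI_d$. The parameter is $\theta=(\beta,\lambda)$, with true value $(\beta_0,0)$, and the Fisher information per observation is $\operatorname{diag}(I_d,2)$. Take the prior $e^{-j\lambda}d\beta\,d\lambda$, where $j=0$ gives the flat prior and $j=d$ gives Jeffreys' prior. Let $\hat\beta$ be the least squares estimator, $Q$ the residual sum of squares, and $n_j=n-d+j$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for both priors.*

1. *If $d\le c_0n$, then $\|\delta_n-(\hat\beta,\tfrac12\log(Q/n_j))\|=O_P(1/n)$.*
2. *If $d\to\infty$ and $d=o(n)$, the last coordinate of $\delta_{n,q}-\theta_n^*$ is $\{z_q/\sqrt2+o_P(1)\}\sqrt d/n$.*
3. *If $d=0$, then $n(\delta_n-\theta_n^*)\to z_{3/4}^2/6-1/2\neq0$.*

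*Proof.* Up to a constant,

$$U_n=(n+j)\lambda+\tfrac12e^{-2\lambda}(Q+n\|\beta-\hat\beta\|^2).$$

Under the posterior, $Qe^{-2\lambda}\sim\chi^2_{n_j}$ and $\beta\mid\lambda\sim N(\hat\beta,e^{2\lambda}I_d/n)$.

Take $\varrho=1/20$. For small $c_0$, with probability tending to one, both $\|\hat\beta-\beta_0\|$ and $|\log(Q/n_j)|$ are at most $\varrho/4$. On $B_{4\varrho}$ we then have $\|\beta-\hat\beta\|\le1/4$ and

$$n^{-1}\nabla^2U_n=e^{-2\lambda}\begin{pmatrix}I_d&-2(\beta-\hat\beta)\\-2(\beta-\hat\beta)^T&2Q/n+2\|\beta-\hat\beta\|^2\end{pmatrix}.$$

This gives (A1), and one more differentiation gives (A2) with $\tau=O(n)$. Chi-square tail bounds give $\Pi_n(B_\varrho^c)\le e^{-cn}$. The posterior moments of $\|\Theta-\theta_0\|$ of each fixed order are bounded for large $n$. By Cauchy–Schwarz, restriction to $B_\varrho$ therefore changes $m$ and $\Lambda$ by exponentially small amounts.

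Since $E\log\chi^2_k=\log k-1/k+O(k^{-2})$, we have $\theta_n^*=(\hat\beta,\tfrac12\log(Q/n_j)+O(1/n))$. Part 1 follows from Theorem 2.

For part 2, the posterior law of $\|\Theta-\theta_n^*\|^2$ is that of $e^{2\lambda}\chi_d^2/n+(\lambda-E\lambda)^2$, with $\chi_d^2$ independent of $\lambda$. Chi-square moments give

$$\operatorname{Cov}(\lambda,e^{2\lambda})=\{1+o_P(1)\}/n,\qquad Ee^{4\lambda}=1+o_P(1),\qquad\operatorname{Var}(e^{2\lambda})=O_P(1/n).$$

The third and fourth central moments of $\lambda$ are $O(n^{-2})$. Hence $\|\Theta-\theta_n^*\|^2$ has variance $\{2+o_P(1)\}d/n^2$, and covariance $\{1+o_P(1)\}d/n^2$ with $\lambda$. The last coordinate of $\Lambda_n$ is thus $\{1+o_P(1)\}\sqrt{d/2}/n$, and Theorem 2 applies.

For part 3, the posterior density of $t=\lambda-\tfrac12\log(Q/n)$ is proportional to $\exp\{-n(t+e^{-2t}/2)\}$. The shortest interval $[a-r,a+r]$ of mass $1/2$ has equal density at its endpoints. This gives

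$$a=\tfrac12\log\{\sinh(2r)/(2r)\}=r^2/3+O(r^4).$$

Since $\sqrt{2n}\,t$ is asymptotically standard normal, $2nr^2\to z_{3/4}^2$. Finally, $nEt\to1/2$. □

Part 3 shows that the rate $1/n$ in Theorem 2 cannot be improved. Part 2 shows that the median is the only quantile for which the correction $z_q\Lambda_n$ can be dropped in general.

Part 1 settles efficiency in this model. Under the sampling law, $Q\sim\chi^2_{n-d}$ is independent of $\hat\beta$. With the flat prior, every linear combination of the coordinates of $\delta_n$ is therefore efficient whenever $d=o(n)$. With Jeffreys' prior and $d/\sqrt n\to b>0$, the last coordinate of $\sqrt n(\delta_n-\theta_0)$ converges in law to $N(-b/2,1/2)$. All the hypotheses of Corollary 2 other than $p^2/n\to0$ hold in that case, so this threshold is sharp.

The second model has no conjugate structure. Let the pairs $(x_i,y_i)$ be IID, with $x_i\sim N(0,I_p)$, $y_i\in\{0,1\}$ and

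$$P(y_i=1\mid x_i)=\psi'(\langle x_i,\theta_0\rangle),\qquad\psi(t)=\log(1+e^t).$$

Use the prior $N(0,I_p)$.

**Theorem 4.** *Suppose $\|\theta_0\|\le b_0$. There are $c_0,C>0$, depending only on $b_0$, such that if $p\le c_0n$, then with probability tending to one*

$$\sqrt n\,\|\delta_n-\theta_n^*\|\le C\{n^{-1/2}+(p/n)^{3/2}\}.$$

*Proof.* We verify (A1)–(A3) with $\varrho=1$. The bounds on the data below hold with probability tending to one. We have

$$\nabla^2U_n=I+\sum_i\psi''(\langle x_i,\theta\rangle)x_ix_i^T .$$

The upper bound in (A1) follows from $\|\sum_i x_ix_i^T\|\le Cn$; see [17].

For $\|u\|=1$ and $\theta\in B_4$, the set

$$\{x:|\langle x,u\rangle|\ge1/2,\ |\langle x,\theta\rangle|\le2(b_0+4)\}$$

has Gaussian measure greater than $1/2$. These sets form a class of VC dimension $O(p)$, so their empirical frequencies deviate uniformly by at most $C\sqrt{p/n}+o_P(1)$ from their probabilities [17]. For small $c_0$, each set contains at least $n/4$ design points. This gives the lower bound in (A1), with $\kappa$ depending only on $b_0$.

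Chevet's inequality [9] gives $E\sup_{\|u\|=1}(\sum_i|\langle x_i,u\rangle|^3)^{1/3}\le C(n^{1/3}+\sqrt p)$. The supremum is a 1-Lipschitz function of the design. Gaussian concentration, Hölder's inequality and $|\psi'''|\le1$ then give (A2) with $\tau=C(n+p^{3/2})$.

The summands of the score are centred and sub-Gaussian in every direction. A net argument gives $\|\nabla U_n(\theta_0)\|\le b_0+C\sqrt{n(p+\log n)}$, which is at most $n/(4\kappa)$ for small $c_0$ and large $n$. By (A1) and convexity,

$$U_n(\theta)-U_n(\theta_0)\ge\frac{n\|\theta-\theta_0\|}{4\kappa}\ \text{ outside }B_1,\qquad U_n(\theta)-U_n(\theta_0)\le\frac n{8\kappa}\ \text{ on }B_{1/(4\kappa)} .$$

In polar coordinates, for small $c_0$ and large $n$,

$$\int_{B_1^c}\|\theta-\theta_0\|\,d\Pi_n\le p(4\kappa)^pe^{n/(8\kappa)}\int_1^\infty t^pe^{-nt/(4\kappa)}dt\le e^{-cn}.$$

This gives (A3) and $\|\theta_n^*-\bar\theta_n\|\le Ce^{-cn}$. Theorem 2 completes the proof. □

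## 4. A comparison of the posterior medloss estimator, the posterior mean and the MLE

In regular models of fixed dimension, the three estimators agree to first order. When the dimension grows, Theorem 2 shows that $\delta_n$ follows the posterior mean. In logistic regression with Gaussian design, the two differ by $O_P(1/n)$ when $p\le n^{2/3}$ and by $o_P(n^{-1/2})$ whenever $p=o(n)$. Throughout the latter range, a linear combination of $\delta_n$ is efficient exactly when the same combination of the posterior mean is. The MLE has no such property in general: in normal regression with the flat prior it differs from both by order $d/n$.

The *medloss* estimator also keeps the insensitivity to tails that motivated it. Theorem 2 places no restriction on how the mass allowed by (A3) is distributed outside $B_{4\varrho}$. That mass can move the unrestricted posterior mean arbitrarily far, or leave it undefined, while the bound on $\delta_n$ is unchanged.

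Two limitations remain. Our constants depend on the condition number of the Hessian, so the results do not cover ill-conditioned posteriors. In logistic regression with $p$ a small constant multiple of $n$, Theorem 4 gives only $\|\delta_n-\theta_n^*\|=O_P(n^{-1/2})$, and we do not know whether the true order is smaller.
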